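# On the validity of permutation tests in rank-one multi-target linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rank-one multi-target regression, the correlation of a target with the fitted pattern can be tested by permuting the items of all targets together. We ask whether signal in the other targets can invalidate this test. For a matrix with independent standard Gaussian noise, we prove that the squared loading of a zero-mean column on the first principal axis is stochastically largest when the whole mean is zero. This holds in all dimensions, for signals of any rank. We then let the number of items grow, with fixed numbers of regressors and targets, finite fourth moments, small leverages and a bounded signal-to-noise ratio. With Holm's correction, the permutation test asymptotically controls the family wise error rate if the residues of different targets are uncorrelated. With the canonical fit, it does so for every nonsingular residual covariance. With the original fit and at least three targets, almost every residual correlation matrix admits rank-one signals for which the limiting error rate approaches one as the number of regressors increases.

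**Key words.** multi-target linear regression; permutation test; least favourable distribution; noncentral Wishart matrix; family wise error rate

## 1. Introduction

Our question concerns the following procedure. One observes $m$ items on $n\ge2$ regressors and $d\ge2$ target variates. Let $X\in R^{m\times n}$ be the centred regressor matrix, of rank $n$. Let $\Theta\in R^{m\times d}$ be the target matrix, $Y$ its centred version, and $T$ the matrix $Y$ with columns scaled to unit norm. Courrieu [3] fits a single pattern $Xw$ to all targets by

$$w=\arg\max_{v\in R^n}\ \sum_{k=1}^d r^2(Xv,T_k),\tag{1}$$

where $r$ is the Pearson correlation. We call this the "correlation fit". It is also the first component of a redundancy analysis [12].

Set $r_k=r(Xw,T_k)$. Let $p_k$ be the proportion of row permutations of $T$ for which $r_k^2$, computed after refitting $w$, is at least its observed value. In [3, section 4], these p-values are estimated by simulation and submitted to Holm's procedure [7], in order to control the family wise error rate (FWER).

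Consider the linear model

$$\Theta=\mathbf 1_m\mu'+XB+E,\tag{2}$$

where the rows of the residue matrix $E$ are independent and identically distributed, with mean zero and covariance $\Sigma$. The $k$th null hypothesis is that the column $B_k$ is zero.

If all of $B$ is zero, the items are exchangeable and $p_k$ is valid. If only $B_k$ is zero, this argument fails. The other targets influence $r_k$ through $w$, and the permutation destroys their relation to $X$. Thus the "subset pivotality" condition of [14] does not hold, and Holm's correction cannot help, since it needs valid p-values as input.

Can signal in the other targets make a null target look significant too often? Two effects compete. One dominant signal stabilizes the fitted pattern. Several signals of equal strength leave it undetermined, and a null target may then break the tie in its own favour.

We show that, for independent Gaussian noise of equal variance, no signal produces more overfitting than no signal at all (Theorem 1). Under the hypotheses of section 3.1, with $n,d$ fixed and $m\to\infty$, this justifies the procedure of [3] when $\Sigma$ is diagonal. It also justifies it for every nonsingular $\Sigma$ if one uses the "canonical fit", in which $Xw$ is the first canonical variate of $X$ with $Y$ (Theorem 2). For the correlation fit with $d\ge3$ and enough regressors, control is lost for almost every residual correlation matrix (Theorem 3).

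The overfitting of individual variables to a principal component has been studied by Linting et al. [8] and by Chung and Storey [2]. They permute one or a few variables at a time and assess the error rates by simulation. Permuting only target $k$ is exact if it is independent of the other targets, but it requires separate refits for each target. Winkler et al. [15] show that joint permutation is invalid for canonical correlations beyond the first. Their hypotheses concern components rather than individual variates. We know of no earlier bound, over all signals, that identifies the least favourable distribution of a null loading.

Our proof uses Śniady's idea [10] of driving two singular value diffusions with the same noise. The preprint [11] compares real noncentral Wishart eigenvalues in this way, through the linear differential equation satisfied by their difference, a device that we also use. Those results order the singular values themselves, whereas our statistic depends on their gaps. Mangoubi and Vishnoi [9, Lemma 4.2] ordered the gaps for symmetric and Hermitian matrices, and Lemma 2 below is a rectangular counterpart of their result.

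For $A\in R^{n\times d}$, let $\lambda(A)$ be the largest eigenvalue of $AA'$. Let $y$ and $v$ be corresponding left and right unit singular vectors of $A$, chosen arbitrarily in case of ties. The squared loading of column $k$ is

$$S_k(A)=(y'A_k)^2=\lambda(A)\,v_k^2 .$$

We set $U=X(X'X)^{-1/2}$, $M=(X'X)^{1/2}B$, and $G=U'Y=M+U'E$. For the correlation fit, $m\,r_k^2=S_k(\sqrt m\,U'T)$. The letter $Z$ denotes a matrix of independent standard Gaussian variables.

## 2. Problem solution in the Gaussian case

### 2.1. Effect of the spectral gaps on a loading

Let $\delta_1\ge\dots\ge\delta_n$ and $g\in R^n$. Set $s(\delta,g)=(y'g)^2$, where $y$ is a dominant unit eigenvector of $\mathrm{diag}(\delta)+gg'$.

**Lemma 1.**

(i) If $\delta_1>\delta_2$, then $|s(\delta,g)-g_1^2|\le\|g\|^3/\sqrt{\delta_1-\delta_2}$.

(ii) If $g$ has no zero component and $a_1\ge\dots\ge a_n$, then $g_1^2\le s(\delta+a,g)\le s(\delta,g)$.

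**Proof.** The dominant eigenvalue $\lambda$ satisfies

$$\delta_1\le\lambda\le\delta_1-(\delta_1-\delta_2)(1-y_1^2)+\|g\|^2 .$$

Hence $1-y_1^2\le\|g\|^2/(\delta_1-\delta_2)$. If $e_1$ is the first coordinate vector, the matrix $yy'-e_1e_1'$ has operator norm $\sqrt{1-y_1^2}$. This gives (i).

In (ii), $\lambda$ is the unique root above $\delta_1$ of the secular equation [5]

$$\sum_j g_j^2x_j=1,\qquad x_j=\frac1{\lambda-\delta_j}.\tag{3}$$

With $h=\sum_jg_j^2x_j^2$, one has $y_j=g_jx_j/\sqrt h$, and thus $s=1/h$.

Replace $\delta$ by $\delta+\tau a$, $\tau\ge0$, and denote derivatives in $\tau$ by a dot. Then $\dot x_j=x_j^2(a_j-\dot\lambda)$, and (3) gives $\dot\lambda=\sum_jy_j^2a_j$. Therefore

$$\dot h=2h\sum_jy_j^2x_j(a_j-\dot\lambda)=h\sum_{j,l}y_j^2y_l^2(x_j-x_l)(a_j-a_l)\ge0,$$

since both $x_j$ and $a_j$ are non-increasing in $j$. This proves the upper bound. For the lower bound, increase the first diagonal entry to infinity. This cannot increase $s$, and the limit is $g_1^2$ by (i). □

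### 2.2. Effect of the signal on the spectral gaps

**Lemma 2.** Let $K\in R^{n\times N}$, and let $\delta_1(t)\ge\dots\ge\delta_n(t)$ be the eigenvalues of $(tK+Z)(tK+Z)'$. For $0\le t_0\le t_1$, there is a coupling of $\delta(t_0)$ and $\delta(t_1)$ in which all the quantities

$$\sqrt{\delta_i}-\sqrt{\delta_{i+1}},\qquad\sqrt{\delta_i}+\sqrt{\delta_{i+1}},\qquad i=1..n-1,$$

are at least as large at $t_1$ as at $t_0$. Consequently, so are all the gaps $\delta_i-\delta_{i+1}$.

**Proof.** Set $q=\min(n,N)$ and $\kappa=|n-N|$. Let $\sigma_1,\dots,\sigma_q$ be the singular values of an $n\times N$ matrix, in decreasing order. When $\kappa=0$, give $\sigma_q$ the sign of the determinant. Define linear coordinates by

$$\gamma_i=\sigma_i-\sigma_{i+1}\quad(i<q),\qquad
\gamma_q=\begin{cases}\sigma_q&\text{if }\kappa\ge1,\\ \sigma_{q-1}+\sigma_q&\text{if }\kappa=0.\end{cases}$$

Each $\sigma_i\pm\sigma_j$ with $i<j$ is a non-negative linear combination of the $\gamma_l$. So is each $\sigma_i$ when $\kappa\ge1$. The quantities in the lemma are such combinations, except for $\kappa=0$ and $i=q-1$, where they are the minimum and the maximum of $\gamma_{q-1},\gamma_q$. It therefore suffices to order the vectors $\gamma$ componentwise.

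Let $\mathcal C$ be the open convex cone where all $\gamma_i>0$. The matrices with $\sigma\notin\mathcal C$ have a repeated singular value or, if $\kappa\ge1$, a deficient rank. They form an algebraic set of codimension at least two, which a matrix Brownian motion started outside it almost surely never hits.

Outside this set, the $\sigma_i$ are smooth functions with orthonormal gradients. Itô's formula gives the classical equation (see [1] for the squares $\sigma_i^2$)

$$\mathrm d\sigma=\mathrm d\beta+b(\sigma)\,\mathrm d\tau,\qquad
b_i=\frac{\kappa}{2\sigma_i}+\frac12\sum_{j\ne i}\Big(\frac1{\sigma_i-\sigma_j}+\frac1{\sigma_i+\sigma_j}\Big).\tag{4}$$

Here $\beta$ is a standard Brownian motion in $R^q$, and terms containing $\kappa$ are omitted when $\kappa=0$. Since $b$ is smooth on $\mathcal C$, solutions are unique, pathwise and in law, up to their exit time. Every solution started in $\mathcal C$ thus has the law of a singular value process, and it stays in $\mathcal C$.

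For $i<q$, the drift of $\gamma_i$ is

$$\frac1{\gamma_i}-\frac{\gamma_i}2\Bigg[\frac{\kappa}{\sigma_i\sigma_{i+1}}+\sum_{j\ne i,i+1}\Big(\frac1{(\sigma_i-\sigma_j)(\sigma_{i+1}-\sigma_j)}+\frac1{(\sigma_i+\sigma_j)(\sigma_{i+1}+\sigma_j)}\Big)\Bigg].\tag{5}$$

If $\kappa=0$, the drift of $\gamma_q$ is that of $\gamma_{q-1}$ with $\sigma_q$ replaced by $-\sigma_q$. If $\kappa\ge1$, it is

$$\frac{\kappa}{2\gamma_q}-\gamma_q\sum_{j<q}\frac1{(\sigma_j-\sigma_q)(\sigma_j+\sigma_q)}.\tag{6}$$

Every quadratic denominator in these expressions is a product of two non-negative combinations of the $\gamma_l$, after changing the sign of both factors if necessary. Thus the drift of $\gamma_i$ is non-decreasing in $\gamma_l$ for every $l\ne i$.

By orthogonal invariance, take $K$ diagonal with non-negative, non-increasing entries. Let $K_0$ be diagonal with entries $q,q-1,\dots,1$, and let $\eta>0$. Solve (4) from the singular values of $t_0K+\eta K_0$ and from those of $t_1K+\eta K_0$, with the same $\beta$. Let $\Delta(\tau)$ be the second $\gamma$ vector minus the first. The noise cancels, so

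$$\dot\Delta=J(\tau)\Delta,\qquad\Delta(0)\ge0,$$

where $J(\tau)$ is the Jacobian of the drift of $\gamma$, averaged over the segment joining the two solutions.

The matrix $J(\tau)$ is continuous in $\tau$, and its off-diagonal entries are non-negative. For each sample path, choose $c$ so that all entries of $J(\tau)+cI$ are non-negative on $[0,1]$. The Picard series for $e^{c\tau}\Delta(\tau)$ then has non-negative terms, and $\Delta(1)\ge0$.

Finally, let $\eta\to0$. These couplings are tight, and any weak limit has the required marginals and ordering. □

### 2.3. Least favourable distribution

Let $L_{n,d}$ have the law of $S_1(Z)$ for $Z\in R^{n\times d}$. By orthogonal invariance, this is the law of the largest eigenvalue of $ZZ'$ multiplied by an independent $\mathrm{Beta}(\frac12,\frac{d-1}2)$ variable.

**Theorem 1.** Let $M\in R^{n\times d}$ be any matrix with $M_k=0$, and let $c>0$. Then $P(S_k(tM+Z)>c)$ is non-increasing in $t\ge0$. If $M\ne0$, it tends to $P(\chi_1^2>c)$ as $t\to\infty$. In particular,

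$$P(\chi^2_1>c)\ \le\ P\big(S_k(M+Z)>c\big)\ \le\ P(L_{n,d}>c),\tag{7}$$

and neither bound can be improved.

**Proof.** Take $k=1$ and write $tM+Z=[g,\ tK+\tilde Z]$. The matrix $W=(tK+\tilde Z)(tK+\tilde Z)'$ is independent of $g$. In an eigenbasis of $W$, the vector $g$ is still standard Gaussian and independent of the eigenvalues $\delta(t)$. Hence $S_1(tM+Z)$ has the law of $s(\delta(t),g)$.

For $t_0\le t_1$, use the coupling of Lemma 2 with one common, independent $g$. The vector $a=\delta(t_1)-\delta(t_0)$ has non-increasing components. Lemma 1(ii) gives $s(\delta(t_1),g)\le s(\delta(t_0),g)$ almost surely, which proves the monotonicity. It also gives the lower bound in (7).

Suppose that $K\ne0$ and $t\to\infty$. Then $\sqrt{\delta_1}\to\infty$, while Lemma 2 keeps $\sqrt{\delta_1}-\sqrt{\delta_2}$ away from zero in probability. Thus $\delta_1-\delta_2\to\infty$ in probability, and Lemma 1(i) gives the limit. □

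### 2.4. Associated parametric test

Rank-one reduced-rank regression with identity weighting fits the pattern $Uy$, where $y$ is the dominant eigenvector of $GG'$. The sum of squares of $Y_k$ explained by this pattern is $S_k(G)$. For this fit, Theorem 1 provides a finite-sample counterpart of the F-test. The number of targets is unrestricted and may exceed the number of items.

**Corollary 1.** Suppose that the residues are Gaussian, with $\Sigma=\sigma^2I_d$ and $\sigma>0$ unknown, and that $m\ge n+2$. Set $\nu=d(m-n-1)$ and $\hat\sigma^2=\|Y-UG\|_F^2/\nu$. Then, for every $c>0$,

$$\max_{B:\,B_k=0}P\big(S_k(G)/\hat\sigma^2>c\big)=P\big(\nu L_{n,d}/\chi^2_\nu>c\big),$$

where $L_{n,d}$ and $\chi_\nu^2$ are independent.

**Proof.** The matrix $G/\sigma$ has the law of $M/\sigma+Z$, and it is independent of $\nu\hat\sigma^2/\sigma^2\sim\chi^2_\nu$. Apply (7) conditionally on $\hat\sigma$. Equality holds for $B=0$. □

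**Remark.** The largest singular value of $Z$ has mean at most $\sqrt n+\sqrt d$ [4], and variance at most 1 by the Gaussian Poincaré inequality. The mean of $L_{n,d}$ is therefore at most

$$(1+\sqrt{n/d})^2+1/d.\tag{8}$$

For $n=24$ and $d=100$, as in the word naming data of [3], this is about 2.23. The corresponding mean for a separate multiple regression of the null target is 24.

## 3. Statistical model and validity of the permutation test

### 3.1. Statistical model

We now drop the Gaussian assumption. In model (2), $n$ and $d$ are fixed and $m\to\infty$. The matrices $X$ and $B$ are deterministic and may depend on $m$. We use three hypotheses.

**H1:** The law of a row of $E$ does not depend on $m$, it has finite fourth moments, and $\Sigma$ is nonsingular.

**H2:** The rows $u_i'$ of $U$ satisfy $\max_i\|u_i\|^2=o(m^{-1/2})$.

**H3:** $\|M\|=O(\sqrt m)$.

H2 bounds the leverages, and H3 bounds the signal-to-noise ratio per item. Both hold almost surely if $B$ is bounded and the regressors are sampled independently from a law with finite fourth moments and nonsingular covariance. The rank of $B$ is arbitrary.

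Under H1–H3, the largest row norm of $Y$ is $o_P(m^{1/4})$. Define the residual covariance

$$\hat\Sigma=(Y'Y-G'G)/m=E'E/m+O_P(1/m).$$

By the Lindeberg theorem, the pair

$$Z_m=U'E\,\Sigma^{-1/2},\qquad V_m=\sqrt m(\hat\Sigma-\Sigma)\tag{9}$$

converges in law to a jointly Gaussian pair $(Z,V)$. These two limits are independent. Indeed, the covariances between the entries of $U'E$ and those of $E'E$ are linear in $\sum_iu_i$, which is zero.

### 3.2. Limit of the permutation distribution

For a positive definite matrix $C$, let $F_{k,C}$ be the distribution function of $S_k(ZC^{1/2})$. It is continuous, because $ZC^{1/2}$ has a density and $S_k$ is homogeneous of degree two and positive almost everywhere.

**Lemma 3.** Assume H2. Let $Q\in R^{m\times d}$ have centred columns and largest row norm $o_P(m^{-1/4})$. Suppose that $Q'Q$ converges in probability to a fixed positive definite matrix $C$. Let $\Pi$ be an independent uniform permutation matrix. Then the distribution function of $S_k(\sqrt m\,U'\Pi Q)$, given $Q$, converges to $F_{k,C}$ uniformly, in probability.

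**Proof.** Passing to almost surely convergent subsequences, we may treat $Q$ as deterministic, with rows $q_l'$.

We use Hoeffding's theorem [6] in the following form. If an $m\times m$ array $c_{il}$ has zero row and column sums, with $\max|c_{il}|\to0$ and $m^{-1}\sum c_{il}^2\to\rho^2>0$, then $\sum_ic_{i\pi(i)}$ tends in law to $N(0,\rho^2)$ for a uniform permutation $\pi$.

For any non-zero $A\in R^{n\times d}$, this applies to $c_{il}=\sqrt m\,u_i'Aq_l$, with $\rho^2=\mathrm{Trace}(ACA')$. Hence $\sqrt m\,U'\Pi Q$ tends in law to $ZC^{1/2}$. The function $S_k$ is continuous wherever the largest singular value is simple, so the distribution functions converge. The convergence is uniform because the limit is continuous. □

### 3.3. Control of the family wise error rate

**Theorem 2.** Assume H1–H3, and suppose that either

(a) the correlation fit is used and $\Sigma$ is diagonal, or

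(b) the canonical fit is used.

Let $0<\alpha<1$. If $B_k=0$ for all $m$, then

$$\limsup_{m\to\infty}P(p_k\le\alpha)\le\alpha .$$

Moreover, Holm's procedure at level $\alpha$ satisfies $\limsup_m\mathrm{FWER}\le\alpha$, whichever null hypotheses are true.

Since $B$ may vary with $m$, these bounds are uniform over $\|M\|\le c\sqrt m$ for each fixed $c$. They include weak signals and tied singular values.

**Proof.** Take $k=1$. We may assume that $\Sigma=I$. In case (a), rescale the targets. In case (b), multiply $\Theta$ on the right by the inverse of the upper triangular Cholesky factor of $\Sigma$. This preserves the span of the targets and only rescales the first one.

It suffices to find, within any subsequence, a further subsequence along which the bound holds. We may thus assume that $M/\sqrt m\to\bar M$, and that either $M$ converges or $\|M\|\to\infty$.

*The permuted statistic.* In case (a), apply Lemma 3 to $Q=T$. The limit $C$ is the correlation matrix associated with $I+\bar M'\bar M$.

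In case (b), let $Q$ be the Gram–Schmidt orthonormalization of the columns of $Y$. Then $Q_1=T_1$, and the permuted value of $m\,r_1^2$ is $S_1(\sqrt m\,U'\Pi Q)$. Lemma 3 applies with $C=I$.

In both cases, the condition on the rows of $Q$ follows from the bound on the rows of $Y$ and from $Y'Y/m\succeq\hat\Sigma\to I$. Thus

$$p_1=1-F_{1,C}(m\,r_1^2)+o_P(1).\tag{10}$$

The first row of $C$ is $(1,0,\dots,0)$, and $C=I$ if $\bar M=0$.

*The observed statistic.* We claim that

$$m\,r_1^2=S_1(A)+o_P(1),\qquad A=[g_m,\ K_m+\Psi_m],\tag{11}$$

with the following properties. The matrix $K_m$ is deterministic, and its norm is of the same order as $\|M\|$. The pair $(g_m,\Psi_m)$ tends in law to $(g,\Psi)$, where $g$ is standard Gaussian, and $\Psi$ is independent of $g$ and has a density. Finally, $A=M+Z_m+o_P(1)$ when $M$ is bounded.

In case (a), take $A=\sqrt m\,U'T$, and set $\phi(x,s)=x/\sqrt{\|x\|^2+s}$. Since $A_j=\sqrt m\,\phi(G_j/\sqrt m,\hat\Sigma_{jj})$, Taylor's formula gives

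$$A_j=\frac{M_j}{\sqrt{1+\|M_j\|^2/m}}+\partial_x\phi(\bar M_j,1)\,(Z_m)_j+\partial_s\phi(\bar M_j,1)\,(V_m)_{jj}+o_P(1).$$

The matrix $\partial_x\phi(x,1)$ is a positive multiple of $I-xx'/(1+\|x\|^2)$, so it is invertible. At $x=0$ it equals $I$, and $\partial_s\phi$ vanishes. The claim follows from (9).

In case (b), write $\hat\Sigma=\hat R'\hat R$, with $\hat R$ the upper triangular Cholesky factor, and take $A=G\hat R^{-1}$. The canonical fit uses the dominant eigenvector of

$$G(Y'Y)^{-1}G'=AA'(AA'+mI)^{-1},$$

which is also that of $AA'$. Since $A_1=G_1/\hat R_{11}$, $G_1=O_P(1)$ and $\|Y_1\|^2/m\to1$, the first equality in (11) holds. Let $\Lambda_m$ be the upper triangular part of $V_m$ with its diagonal halved. Then

$$A=M+Z_m-\bar M\Lambda_m+o_P(1).$$

The first column of $\bar M\Lambda_m$ is zero, so the claim again follows from (9).

*Convergent signal.* If $M\to M_\infty$, then $C=I$, and $m\,r_1^2$ tends in law to $S_1(M_\infty+Z)$. By Theorem 1 and (10), the limit of $p_1$ is stochastically at least uniform on $[0,1]$.

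*Divergent signal.* Suppose that $\|M\|\to\infty$. Let $\Gamma$ denote the difference between the two largest singular values of a matrix, the second being zero if there is only one column. Lemma 2 gives

$$\lim_{\eta\to0}\ \sup_KP\big(\Gamma(K+Z)\le\eta\big)=0 .$$

The same holds with $\Psi$ in place of $Z$, because the law of $\Psi$ is absolutely continuous with respect to that of $Z$.

By Skorokhod's representation, assume that $(g_m,\Psi_m)\to(g,\Psi)$ almost surely. Since $\Gamma$ is Lipschitz, both $\Gamma(K_m+\Psi)$ and $\Gamma(K_m+\Psi_m)$ stay away from zero in probability. The largest singular value of $K_m+\Psi_m$ diverges, and hence so does the gap between its two largest squared singular values. Lemma 1(i) gives

$$S_1(A)=(z_m'g_m)^2+o_P(1),$$

where $z_m$ is the dominant left singular vector of $K_m+\Psi_m$.

Let $\bar z_m$ be the corresponding vector for $K_m+\Psi$. By Wedin's bound [13], the sine of the angle between $z_m$ and $\bar z_m$ is at most a constant times $\|\Psi_m-\Psi\|/\Gamma(K_m+\Psi)$, which tends to zero in probability. Since $\bar z_m$ is independent of $g$, it follows that $m\,r_1^2$ tends in law to $\chi_1^2$.

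On the other hand, the first column of $ZC^{1/2}$ is standard Gaussian and independent of the others. By Lemma 1(ii), $S_1(ZC^{1/2})$ stochastically dominates $\chi_1^2$. By (10), the limit of $p_1$ is again stochastically at least uniform. This proves the first assertion.

Finally, pass to a subsequence on which the set of true null hypotheses is fixed, with $d_0\ge1$ elements. Holm's procedure rejects one of them only if one of their p-values is at most $\alpha/d_0$. The union bound gives the second assertion. □

**Remark.** H3 cannot simply be removed in case (a). Take $d=n+1$, $\Sigma=I$ and $M=[0,\ m^2I_n]$. Then $mU'TT'U=mI+g_mg_m'+o_P(1)$, so the null target alone determines the fit, and $m\,r_1^2$ tends in law to $\chi_n^2$. By Lemma 3, the permutation distribution still tends to that of $L_{n,n+1}$, whose mean is at most 5 by (8). The limiting rejection probability therefore tends to one as $n$ grows.

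## 4. Effect of correlated residues

### 4.1. Loss of control with the correlation fit

The model of [3] assumes uncorrelated residues. In applications such as EEG, however, the residues of neighbouring targets are usually correlated. Joint permutation preserves these correlations, so one might expect the test to remain valid. The next result shows that it generally does not. Since (1) is invariant to the units of the targets, we take $\Sigma$ to be a correlation matrix.

**Theorem 3.** Let $d\ge3$, and let $\Sigma$ be a nonsingular correlation matrix. Suppose that its largest eigenvalue is simple, that the corresponding eigenvector has no zero component, and that its off-diagonal entries do not all have the same absolute value.

Let $\alpha,\eta\in(0,1)$. For every sufficiently large $n$, there are an index $k$ and a fixed rank-one matrix $M$ with $M_k=0$ such that, under H1 and H2, the correlation fit satisfies

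$$\liminf_{m\to\infty}P(p_k\le\alpha/d)\ge1-\eta .$$

In particular, Holm's procedure at level $\alpha$ has $\liminf_m\mathrm{FWER}\ge1-\eta$.

**Proof.** For a symmetric matrix $C$ with simple largest eigenvalue $\lambda$ and corresponding unit eigenvector $v$, set $f_k(C)=\lambda v_k^2$. Thus $S_k(A)=f_k(A'A)$. We first find $k$ and $a\in R^d$ such that

$$a_k=0,\qquad f_k(\Sigma+aa')>f_k(\Sigma).\tag{12}$$

Let $\lambda,v$ now refer to $\Sigma$. Set $z_k=(\lambda I-\Sigma)^\dagger e_k$, where $\dagger$ denotes the Moore–Penrose inverse. First-order perturbation gives

$$\frac{\mathrm d}{\mathrm dt}f_k(\Sigma+taa')\Big|_{t=0}=(a'v)^2v_k^2+2\lambda v_k(a'v)(a'z_k).$$

If $e_k,v,z_k$ are linearly independent, choose $a$ with $a_k=0$, $a'v=1$ and $a'z_k=0$. The derivative is then $v_k^2>0$, so a small multiple of $a$ satisfies (12) and keeps the largest eigenvalue simple.

Suppose instead that these three vectors are dependent for every $k$. Since $z_k$ is non-zero and orthogonal to $v$, it is proportional to $h_k=e_k-v_kv$. As $(\lambda I-\Sigma)z_k=h_k$, each $h_k$ is an eigenvector of $\Sigma$. For $k\ne l$, one has $h_k'h_l=-v_kv_l\ne0$, so all the $h_k$ share one eigenvalue $c$. They span the orthogonal complement of $v$, and hence

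$$\Sigma=cI+(\lambda-c)vv'.$$

The unit diagonal forces all $v_k^2$ to be equal. All off-diagonal entries then have the same absolute value, contrary to the hypothesis. This proves (12).

Now set $M=\sqrt n\,ua'$, with $u$ a unit vector of $R^n$. Fix $n$ and let $m\to\infty$. Then $T'T\to\Sigma$ in probability, and $\sqrt m\,U'T$ tends in law to $A=M+Z\Sigma^{1/2}$. By Lemma 3, $p_k$ tends in law to

$$p^{(n)}=1-F_{k,\Sigma}\big(S_k(A)\big).$$

As $n\to\infty$, the law of large numbers gives $A'A/n\to\Sigma+aa'$. Thus, in probability,

$$S_k(A)/n\to f_k(\Sigma+aa'),\qquad S_k(Z\Sigma^{1/2})/n\to f_k(\Sigma).$$

By (12), $p^{(n)}\to0$ in probability. It remains to take $n$ so large that $P(p^{(n)}<\alpha/d)\ge1-\eta$. Holm's procedure rejects every hypothesis whose p-value is at most $\alpha/d$. □

**Remark.** By the Perron–Frobenius theorem, the conditions on $\Sigma$ hold whenever the residual correlations are positive and not all equal, however small they are.

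They also hold for almost every correlation matrix with $d\ge3$. Indeed, an exception is a zero of $\Sigma_{12}^2-\Sigma_{13}^2$ or of one of the polynomials $\det[e_k,\Sigma e_k,\dots,\Sigma^{d-1}e_k]$. The latter are not identically zero, as one sees by taking the non-zero correlations along a chain that starts at target $k$.

### 4.2. Numerical example

Inequality (12) can be checked by hand for a chain of three targets. With $a=(0,1,-1)'/\sqrt2$, take

$$\Sigma=\begin{pmatrix}1&\frac12&0\\ \frac12&1&\frac12\\ 0&\frac12&1\end{pmatrix},\qquad
\Sigma+aa'=\begin{pmatrix}1&\frac12&0\\ \frac12&\frac32&0\\ 0&0&\frac32\end{pmatrix}.$$

Then

$$f_1(\Sigma)=\frac{2+\sqrt2}{8}\approx0.427,\qquad f_1(\Sigma+aa')=\frac{5+\sqrt5}{4}\cdot\frac{5-\sqrt5}{10}=\frac12 .$$

Let $M=\sqrt n\,ua'$, and let first $m$ and then $n$ tend to infinity. The observed value of $m\,r_1^2/n$ concentrates at $0.5$, while its permuted values concentrate near $0.427$. The first target is declared significant with probability tending to one, although it does not depend on the regressors. Within the regression space, the signal cancels the covariance of targets 2 and 3, and the fit turns towards the noise shared by targets 1 and 2.

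## 5. Conclusion

With independent Gaussian noise of equal variance, the absence of any signal is least favourable for the loading of a null target, whatever the dimensions and the rank of the signal. This inequality supplies the justification that exchangeability alone does not give for joint permutation tests of individual targets.

Under H1–H3, the correlation fit asymptotically controls the FWER when the residues are uncorrelated. When they may be correlated and the items are numerous, the canonical fit retains this control with the same permutations, whereas the correlation fit can lose it entirely.

Theorem 1 and Corollary 1 are exact, but Theorems 2 and 3 are asymptotic in the number of items. We have not settled the finite-sample level of the permutation test, the behaviour of the correlation fit for the non-diagonal matrices excluded from Theorem 3 (including $d=2$), or the analogue of Theorem 1 for fits of higher rank.
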